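# PRICE-RESPONSE COORDINATION: EXACT MINIMAX REGRET AND THE COST OF FEASIBLE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator posts prices, receives allocations that are $\delta$-optimal at those prices, and must return an allocation satisfying a shared constraint. A recent two-world construction shows that regret $\delta$ is unavoidable. We determine what $Q$ rounds can achieve over all smooth strongly convex objectives with condition number $\kappa$. When the clearing price is public, the dimension-free minimax regret is exactly

$$\delta+\frac{\delta\,\rho^{Q+1}}{\big(\sqrt{1-\rho}+\sqrt{1-\rho^{Q}}\big)^2},\qquad \rho=1-\frac1\kappa .$$

An explicit protocol attains this value, and randomization cannot improve it. When the clearing price is uncertain, we determine the number of rounds needed for regret $\delta+\varepsilon$ up to universal constants, for all $\varepsilon>0$ and $\kappa\ge2$. Any positive price uncertainty slows the approach to the floor from $\rho^Q$ to $\rho^{Q/2}$.

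## 1 INTRODUCTION

Suppose that several data centers share a fixed workload, and that the operator already knows the price at which their optimal loads add up correctly. Each center solves its local problem only approximately. The reported loads miss the total, and correcting them may be expensive. How many further rounds does the operator need, and which prices should it post?

Anonymous (2026, Theorem 4.1) gives the basic obstruction. Two quadratic worlds with different optima can share one $\delta$-accurate response function, so every protocol has regret at least $\delta$. That value is exact for the pair, where the answer requires no queries. The theorem does not give the minimax regret over a class of objectives or its dependence on the number of rounds. The sharp query law in the same paper is limited to comparison families. We settle *how the best achievable regret depends on the number of complete vector responses*.

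**1. Exact minimax regret.** With a public clearing price, we give the value in closed form for every $Q$, $\delta$, and $\kappa$ (Theorem 4.1). It strictly exceeds the two-world bound for every finite $Q$ and converges to it. For $\kappa\ge2$ and $Q\le\kappa$, it is larger by a factor of order $\kappa/Q$.

**2. Uncertain prices.** We prove matching query bounds for every target above the floor, with no logarithmic gap. We also determine the exact exponential rate of approach to the floor (Theorem 4.2).

**3. An optimal protocol.** The protocol uses running sums and one public projection (Proposition 5.1). When the clearing price is known, it deliberately leaves that price and gives the earliest responses the most weight.

## 2 Related Work

**Recovery and certificates.** Averaging dual responses gives primal guarantees for exact and inexact local solves (Nedić & Ozdaglar, 2009; Necoara & Nedelcu, 2014). The version in Anonymous (2026, Proposition D.1) has limiting bound $2\delta$. Gladin et al. (2023) extend the certificates of Nemirovski et al. (2010) and bound objective error and constraint violation by $\delta$ plus a residual. Cutting planes reduce that residual at a dimension-dependent rate. Thus a limiting upper bound of $\delta$ has a precedent. Our contribution is the optimal finite-round value and the lower bounds.

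**Inexact first-order information.** Devolder et al. (2014) prove that fast gradient methods must accumulate oracle error. Their intermediate method (Devolder et al., 2013) trades speed against accumulation, and we use it in Appendix D. Such lower bounds concern minimizing the queried function. Here that function is the dual, whose minimizer is given in Theorem 4.1. The difficulty lies entirely in producing a feasible primal decision.

**Exact oracle complexity.** With exact gradients, the deterministic minimax risk of smooth strongly convex minimization is known for distance (Drori & Taylor, 2022) and function value (Drori, 2026). We borrow the squared-distance form of hard functions from this line of work. We also use resisting oracles (Nemirovski & Yudin, 1983), tridiagonal quadratics (Nesterov, 2004), and random rotations with a modification at large queries (Woodworth & Srebro, 2016; Carmon et al., 2020). The final comparison of two mirror worlds follows Anonymous (2026).

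## 3 Responses, Protocols, and Minimax Regret

Party $m\in\{1,\dots,M\}$ has a private objective $f_m$ on $\mathbb R^{n_m}$. It is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and may couple all local coordinates. For a public, consistent constraint $Ax=b$, set

$$F(x)=\sum_m f_m(x_m),\qquad F^\star=F(x^\star)=\min_{Ax=b}F(x),\qquad \mathrm{Reg}(z)=F(z)-F^\star .$$

Write $\kappa=L/\mu$, $\rho=1-1/\kappa$, and $\tau_q=\sqrt{1-\rho^q}$.

**Responses and prices.** In one round the coordinator posts any price $\lambda$ and receives a complete allocation $y$ with

$$F(y)+\langle\lambda,Ay\rangle\le\min_x\{F(x)+\langle\lambda,Ax\rangle\}+\delta, \tag{1}$$

where $\delta>0$ is public. A clearing price satisfies $\nabla F(x^\star)=-A^\top\lambda^\star$. The coordinator knows $\Delta\ge0$ such that

$$\|A^\top\lambda^\star\|^2\le2L\Delta. \tag{2}$$

A nonzero initial guess can be absorbed into the objectives as a linear term. Hence $\Delta=0$ means that a clearing price is public.

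**Minimax values.** A *world* consists of objectives and a response rule satisfying (1)–(2). A protocol uses $Q\ge1$ adaptive rounds, has unlimited memory, and returns a feasible point. For fixed $(A,b)$, take the infimum over randomized protocols of the supremum over worlds of expected regret. Let $\mathfrak R_Q(\delta,\Delta)$ be the supremum of this value over dimensions and constraints. Define $\mathfrak D_Q(\delta,\Delta)$ likewise for deterministic protocols, so $\mathfrak R_Q\le\mathfrak D_Q$.

**Normalization.** Dividing objectives, prices, $\delta$, and $\Delta$ by $L$ lets us assume $L=1$, so $\mu=1-\rho=\tau_1^2$. Identify a price with its *slope* $s=-A^\top\lambda$ in $\mathcal W=\operatorname{range}A^\top$, and put $s^\star=\nabla F(x^\star)$. The imbalance $w(x)=A^+(Ax-b)$ is the orthogonal projection of $x-x^\star$ onto $\mathcal W$. The point $Px=x-w(x)$ is feasible. For $s\in\mathcal W$, define

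$$G(x)=F(x)-F^\star-\langle s^\star,x-x^\star\rangle,\qquad H(s)=\max_x\{\langle s-s^\star,w(x)\rangle-G(x)\}.$$

Then $0\le G(x)\le\frac12\|x-x^\star\|^2$, and $G=\mathrm{Reg}$ on feasible points. Taking $x=x^\star+s-s^\star$ gives $H(s)\ge\frac12\|s-s^\star\|^2$. Condition (1) therefore yields

$$G(y)\le\delta+\langle s-s^\star,w(y)\rangle-H(s)\le\delta+\langle s-s^\star,w(y)\rangle-\tfrac12\|s-s^\star\|^2. \tag{3}$$

## 4 Information Limits

### 4.1 The exact regret at a public clearing price

The two worlds of Anonymous (2026) both clear at price zero. With unconstrained local sets and curvature in $[\mu,L]$, they belong to the class with $\Delta=0$. The next theorem solves that whole class.

**Theorem 4.1 (Exact minimax regret).** *For every $Q\ge1$, $\delta>0$, and $\kappa>1$,*

$$\mathfrak R_Q(\delta,0)=\mathfrak D_Q(\delta,0)=\delta\left(\frac{1+\tau_1\tau_Q}{\tau_1+\tau_Q}\right)^2=\delta+\frac{\delta\rho^{Q+1}}{(\tau_1+\tau_Q)^2}. \tag{4}$$

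*The upper bound holds for every constraint and dimension, including history-dependent responses. The lower bound holds for every fixed $M\ge2$ under the balance constraint $\sum_mx_m=0$ in $\mathbb R^p$, with local errors at most $\delta/M$ and a response function fixed before interaction. It holds for deterministic protocols when $p\ge2Q+2$, and for randomized protocols in the limit $p\to\infty$.*

At $Q=1$, the ratio to $\delta$ is the classical Kantorovich constant $(\kappa+1)^2/(4\kappa)$. For large $\kappa$, even regret $2\delta$ requires order $\kappa$ rounds. By contrast, a single exact response would reveal the optimum.

The hard objectives reveal one new direction of imbalance per round. The optimum is displaced along a further direction that no response reveals. Moving along the revealed directions lowers the cost of this displacement. Each response can therefore be $\delta$-optimal although its balanced version costs more than $\delta$. Appendices B and C.1 give the construction.

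### 4.2 Queries, fidelity, and price uncertainty

Let $Q^\star(\varepsilon)$ be the least $Q\ge1$ with $\mathfrak R_Q(\delta,\Delta)\le\delta+\varepsilon$.

**Theorem 4.2 (Joint query, fidelity, and price law).** *Let $\kappa\ge2$.*

*(a) For all $\delta,\varepsilon>0$ and $\Delta\ge0$, with universal constants,*

$$Q^\star(\varepsilon)=\Theta\left(1+\sqrt\kappa\,\log\left[1+\Big(\frac{\Delta}{\delta+\varepsilon}\Big)^{1/4}\right]+\kappa\log\Big[1+\frac\delta\varepsilon\Big]\right). \tag{5}$$

*(b) If $0\le\Delta\le\delta$ and $Q\ge\kappa$, then*

$$\frac1{28}\le\frac{\mathfrak R_Q(\delta,\Delta)-\delta}{\delta\rho^Q+\sqrt{\delta\Delta}\,\rho^{Q/2}}\le15. \tag{6}$$

*(c) As $Q\to\infty$, $(\mathfrak R_Q(\delta,\Delta)-\delta)^{1/Q}$ tends to $\rho$ if $\Delta=0$, and to $\sqrt\rho$ for every $\Delta>0$.*

*All three statements also hold for $\mathfrak D_Q$.*

The $\sqrt\kappa$ term in (5) is the accelerated cost that remains with exact responses. The $\kappa$ term is present even when the price is known. Part (c) shows that any uncertainty about the price asymptotically doubles the rounds needed as $\varepsilon\to0$. Appendix D.2 completes the proof.

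## 5 Recovering a Feasible Decision from Responses

### 5.1 The optimal protocol

Choose $\vartheta\ge0$ and set

$$B_q=\frac{1-\rho^q}{1+\vartheta\rho^q},\qquad\beta_q=B_q-B_{q-1}>0.$$

Start at $s_1=0$. After receiving $y_q$ at slope $s_q$, put $w_q=w(y_q)$ and update

$$r_q=\frac1{1-B_q}\sum_{j\le q}\beta_jw_j,\qquad s_{q+1}=s_q-\mu(w_q+r_q). \tag{7}$$

Return $z=P\bar y$, where $\bar y=B_Q^{-1}\sum_{q\le Q}\beta_qy_q$.

**Proposition 5.1 (Feasible regret).** *Let $\vartheta>0$, or let $\vartheta=\Delta=0$ with $0/0=0$. With $\tau=\sqrt{B_Q}$,*

$$\mathrm{Reg}(z)\le\left(\frac{1+\tau_1\tau}{\tau_1+\tau}\right)^2\left(\delta+\frac{\Delta}{\vartheta B_Q}\right). \tag{8}$$

*In particular, for $D=\rho^Q\Delta/(1-\rho^Q)$ and $\vartheta=\rho^{-Q}\sqrt{D/(\delta+D)}$,*

$$\mathrm{Reg}(z)\le\frac{\big(\sqrt{\delta+D}+\sqrt D\big)^2}{1-\rho^Q}. \tag{9}$$

**Why the protocol leaves the clearing price.** For $\vartheta=0$, (8) is the upper bound in (4), and the protocol becomes

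$$s_{q+1}=(s_q-\mu w_q)/\rho,\qquad\beta_q=\mu\rho^{q-1}.$$

Repeating the clearing price could produce the same imbalance forever. The expanding update instead ensures that the average has either small imbalance or unused error budget. The unused budget pays for the projection. Appendix A makes this exchange exact.

### 5.2 Constrained local sets

The floor remains attainable under the recovery assumption of Anonymous (2026). Let $F$ be $\mu$-strongly convex on a closed convex set $\mathcal X$, with no smoothness assumption, and restrict responses and all minimizations to $\mathcal X$. Suppose an available feasible recovery increases $F(x)$ by at most $K\|w(x)\|$.

Use $s_1=0$, $s_{q+1}=s_q-\mu w_q$, and uniform averages $\bar y,\bar w$. Comparing each response with $x^\star$ gives $F(y_q)-F^\star\le\delta+\langle s_q,w_q\rangle$. Also,

$$\sum_q\big(\langle s_q,w_q\rangle-\tfrac\mu2\|w_q\|^2\big)=-\tfrac{\mu Q^2}2\|\bar w\|^2 .$$

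Convexity of $F-\frac\mu2\|w(\cdot)\|^2$ now gives $F(\bar y)-F^\star\le\delta-\frac{\mu(Q-1)}2\|\bar w\|^2$. For $Q\ge2$, the recovered point has regret at most $\delta+K^2/[2\mu(Q-1)]$.

## 6 Discussion and Conclusion

Approximate responses impose a floor of $\delta$ and a separate cost for approaching it. That cost grows linearly with the condition number, even when the clearing price is known.

The lower bounds use dimension growing with $Q$, so they do not exclude faster rates in a fixed small dimension. For $\Delta>0$ we obtain the order of the query complexity and the exact exponential rate, but no exact finite-round formula. Bounds on retained state and sharp rates for constrained local sets are not addressed.

## REFERENCES

Anonymous. Private-response coordination: Information limits and feasible decisions. Submitted to ICLR 2027, 2026.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

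O. Devolder, F. Glineur, and Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17, 2013.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. *arXiv:2609.33360*, 2026.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

E. Gladin, A. Gasnikov, and P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. *arXiv:2310.00523*, 2023.

I. Necoara and V. Nedelcu. Rate analysis of inexact dual first-order methods: Application to dual decomposition. *IEEE Transactions on Automatic Control*, 59(5):1232–1243, 2014.

A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4):1757–1780, 2009.

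A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, volume 29, 2016.

## APPENDIX GUIDE

Appendix A proves Proposition 5.1. Appendix B reduces the lower bounds to constructing one function, called a chain. Appendix C builds three chains and completes Theorem 4.1. Appendix D completes Theorem 4.2. Throughout, $L=1$.

## A THE UPPER BOUND

### A.1 The cost of projection

**Lemma A.1 (Recovery inequality).** *For $\tau\in(0,1)$, put $a=(\tau_1+\tau)/(1+\tau_1\tau)$. Every $y$ satisfies*

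$$a^2G(Py)\le G(y)+\frac12\left(\frac{\rho\tau^2}{1-\tau^2}-\mu\right)\|w(y)\|^2 .$$

*Proof.* Translate $x^\star$ to zero. Then $y=z+w$, where $z=Py$ is orthogonal to $w=w(y)$. The function $\phi=G-\frac\mu2\|\cdot\|^2$ is convex and $\rho$-smooth, with zero value and gradient at the origin. Put $g=\nabla\phi(z)$ and $g'=\nabla\phi(y)$. The standard inequality

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac1{2\rho}\|\nabla\phi(x')-\nabla\phi(x)\|^2$$

(Nesterov, 2004, Theorem 2.1.5) gives

$$\phi(y)\ge\phi(z)+\langle g,w\rangle+\frac{\|g'-g\|^2}{2\rho},\qquad\phi(y)\ge\frac{\|g'\|^2}{2\rho},\qquad0\ge\phi(z)-\langle g,z\rangle+\frac{\|g\|^2}{2\rho}.$$

Let $t=a\tau$. Since $\tau\le a<1$, the weights $t$, $1-t$, and $a^2-t$ are nonnegative. Add the three inequalities with these weights, and use $t\|g'-g\|^2+(1-t)\|g'\|^2\ge t(1-t)\|g\|^2$. Minimizing over $g$ and using orthogonality yields

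$$\begin{aligned}\phi(y)-a^2\phi(z)&\ge\langle g,tw-(a^2-t)z\rangle+\frac{a^2-t^2}{2\rho}\|g\|^2\\&\ge-\frac{\rho\,[\tau^2\|w\|^2+(a-\tau)^2\|z\|^2]}{2(1-\tau^2)}.\end{aligned}$$

Now add $\frac\mu2[(1-a^2)\|z\|^2+\|w\|^2]$ to both sides. The left side becomes $G(y)-a^2G(z)$. On the right, the terms in $\|z\|^2$ cancel because

$$\frac{\rho(a-\tau)^2}{1-\tau^2}=\frac{\rho\mu(1-\tau^2)}{(1+\tau_1\tau)^2}=\mu(1-a^2).\qquad\square$$

### A.2 Proof of Proposition 5.1

First let $\vartheta>0$. Put $\pi_q=(1+\vartheta\rho^q)^{-1}$, so that

$$1-\pi_q=(1-\pi_0)(1-B_q),\qquad\alpha_q:=\pi_q-\pi_{q-1}=(1-\pi_0)\beta_q .$$

With $r_0=0$, define

$$\Psi_q=\pi_q\|s_{q+1}+r_q-s^\star\|^2+\rho(1-\pi_q)\|r_q\|^2 .$$

Fix $q$ and write $d=s_q-s^\star$, $r=r_{q-1}$, and $w=w_q$. The definition of $\pi_q$ gives

$$\theta:=\frac{\pi_{q-1}}{\pi_q}=\frac{\rho(1-\pi_{q-1})}{1-\pi_q}=\pi_{q-1}+\rho(1-\pi_{q-1}),$$

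and hence $\alpha_q=\pi_q(1-\theta)=(1-\pi_q)(\theta-\rho)/\rho$. By (7),

$$\rho r_q=\theta r+(\theta-\rho)w,\qquad s_{q+1}+r_q-s^\star=d+\theta r-(1-\theta)w .$$

On expanding the squares, the terms in $\langle r,w\rangle$ cancel:

$$\begin{aligned}\Psi_q&=\pi_q\|d\|^2+2\pi_{q-1}\langle d,r\rangle+\theta\|r\|^2-2\alpha_q\langle d,w\rangle+\mu\alpha_q\|w\|^2,\\\Psi_{q-1}&=\pi_{q-1}\|d\|^2+2\pi_{q-1}\langle d,r\rangle+\theta\|r\|^2 .\end{aligned}$$

Sum the differences, drop the first term of $\Psi_Q$, and divide by $2(1-\pi_0)$. Since $\pi_0/(1-\pi_0)=1/\vartheta$,

$$\sum_q\beta_q\Big[\langle s_q-s^\star,w_q\rangle-\tfrac12\|s_q-s^\star\|^2-\tfrac\mu2\|w_q\|^2\Big]\le\frac\Delta\vartheta-\frac\rho2(1-B_Q)\|r_Q\|^2. \tag{10}$$

This inequality holds for arbitrary vectors $w_q$, with $r_q,s_q$ defined by (7). If $\Delta=0$, it extends to $\vartheta=0$ by continuity with those vectors held fixed.

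The function $G-\frac\mu2\|w(\cdot)\|^2$ is convex, and $r_Q=B_Qw(\bar y)/(1-B_Q)$. Combining (3), (10), and Jensen's inequality gives

$$G(\bar y)+\frac12\left(\frac{\rho B_Q}{1-B_Q}-\mu\right)\|w(\bar y)\|^2\le\delta+\frac\Delta{\vartheta B_Q}.$$

Lemma A.1 proves (8). The first factor in (8) is at most $1/B_Q$, which gives (9) when $\Delta=0$. Otherwise, with $t=\vartheta\rho^Q$, the bound is at most $(1+t)(\delta+D+D/t)/(1-\rho^Q)$. Taking $t=\sqrt{D/(\delta+D)}$ proves (9). □

## B FROM CHAINS TO COUPLED WORLDS

Let $V_q=\operatorname{span}(e_1,\dots,e_q)\subset\mathbb R^{Q+1}$, with $V_0=\{0\}$. A function $f$ is $\mu$-strongly convex and $1$-smooth exactly when its conjugate $h=f^*$ is $1$-strongly convex and $\kappa$-smooth. The conditional error of $y$ at slope $s$ is

$$\Gamma_h(y,s)=f(y)+h(s)-\langle s,y\rangle=\max_d\{\langle y,d\rangle-h(s+d)+h(s)\}. \tag{11}$$

Call such a pair on $\mathbb R^{Q+1}$ a *$(\delta,\Delta,R)$-chain* if:

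- **(C1)** For each $1\le q\le Q$ and $s\in V_{q-1}$, some $y\in V_q$ has $\Gamma_h(y,s)\le\delta$.
- **(C2)** The minimizer $\sigma$ of $h$ on $V_Q$ satisfies $\frac12\|\sigma\|^2\le\Delta$ and $h(\sigma)-\min h\ge R$.

In (C1) we take the minimizer $Y_q(s)$ of $\Gamma_h(\cdot,s)$ on $V_q$, which is continuous in $s$. Replacing $f$ by $t^2f(\cdot/t)$ preserves curvature and multiplies $(\delta,\Delta,R)$ by $t^2$.

**Lemma B.1 (Reduction).** *Suppose a $(\delta,\Delta,R)$-chain exists and $\delta>0$. Fix $M\ge2$, the constraint $\sum_mx_m=0$ in $\mathbb R^p$, and local error caps $\delta/M$. The deterministic minimax regret is at least $R$ when $p\ge2Q+2$. The randomized minimax regret has limit inferior at least $R$ as $p\to\infty$. Both bounds use response functions fixed before interaction.*

### B.1 Deterministic protocols

**Worlds.** Rescale the chain to parameters $(\delta,\Delta,R)/M$. For an orthonormal frame $u_1,\dots,u_{Q+2}$ in $\mathbb R^p$, put

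$$g_m=\cos(2\pi m/M)u_{Q+1}+\sin(2\pi m/M)u_{Q+2},\qquad U_m=[u_1,\dots,u_Q,g_m].$$

Then $\sum_mg_m=0$. Every party sees the slope $s=-\lambda\in\mathbb R^p$. Give party $m$ the objective $f_m=h_m^*$, where

$$h_m(s)=h(U_m^\top s)+\tfrac12\|s-U_mU_m^\top s\|^2. \tag{12}$$

The slope $U_m\sigma$ does not depend on $m$. Since $\nabla h(\sigma)\perp V_Q$, the exact responses there are a common multiple of the $g_m$, so they balance. Hence this slope clears, $F^\star=-Mh(\sigma)$, and $\|A^\top\lambda^\star\|^2=M\|\sigma\|^2\le2\Delta$.

The *mirror world* negates $u_{Q+1}$ and $u_{Q+2}$. Denote the two worlds by $\pm$, and let $\xi^\circ$ minimize $h$. Fenchel's inequality gives

$$f_m^\pm(z_m)\ge\langle U_m^\pm\xi^\circ,z_m\rangle-h(\xi^\circ).$$

The vector $(U_m^++U_m^-)\xi^\circ$ does not depend on $m$. Thus every feasible $z$ satisfies

$$\tfrac12\big[\mathrm{Reg}_+(z)+\mathrm{Reg}_-(z)\big]\ge M[h(\sigma)-h(\xi^\circ)]\ge R. \tag{13}$$

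**Responses.** At slope $s$, let $q\le Q$ be the least index with $s\perp u_q,\dots,u_{Q+2}$. If there is none, respond exactly. Otherwise return

$$y=s+U_m\big(Y_q(\xi)-\xi\big),\qquad\xi=\sum_{j<q}\langle u_j,s\rangle e_j. \tag{14}$$

This vector depends only on $s,u_1,\dots,u_q$. For any $s$, with $\xi'=U_m^\top s$, the error of (14) is

$$\Gamma_{h_m}(y,s)=\Gamma_h\big(Y_q(\xi)+\xi'-\xi,\ \xi'\big). \tag{15}$$

Here $\xi'=\xi$, so the error is at most $\delta/M$.

Given a deterministic protocol, choose $u_i$ after its $i$th query, orthogonal to all queries so far and all earlier frame vectors. After round $Q$, choose the last two frame vectors in the same way. Dimension $2Q+2$ suffices. The answer in round $i$ uses only $u_1,\dots,u_i$ and agrees with the completed world and its mirror. Both worlds produce the same output, so (13) proves the claim.

### B.2 Randomized protocols with unbounded prices

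A very large price could detect a random hidden direction. We therefore make the conjugates isotropic far from the origin. We choose $t$, $\eta$, and $\zeta$ small, in that order, and then $p$ large. Constants in $O(\cdot)$ do not depend on these four parameters or on the frame.

**Modified worlds.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $c=(1+\kappa)/2$ and

$$\chi(s)=(1-t)\chi_0(\eta\log\|s\|),\qquad\widetilde h_m=\chi h_m+(1-\chi)\tfrac c2\|\cdot\|^2,$$

with $\chi(0)=1-t$. The derivatives of $\chi$ vanish for $\|s\|\le e^{1/\eta}$. Elsewhere $\nabla\chi=O(\eta/\|s\|)$ and $\nabla^2\chi=O(\eta/\|s\|^2)$, while $h_m=O(\|s\|^2)$ and $\nabla h_m=O(\|s\|)$. The gradient of $\widetilde h_m$ is locally Lipschitz, and almost everywhere

$$\nabla^2\widetilde h_m=\chi\nabla^2h_m+(1-\chi)cI+O(\eta). \tag{16}$$

Since $1-\chi\ge t$ and $1<c<\kappa$, this spectrum lies in $[1,\kappa]$ for small $\eta$. The objectives $\widetilde h_m^*$ are then admissible.

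On $\|s\|\le e^{1/\eta}$, the function $\widetilde h_m$ has the form (12), with a different positive coefficient on the last term and with $h$ replaced by

$$h^{(t)}=(1-t)h+\tfrac{tc}2\|\cdot\|^2 .$$

Adding a positive multiple of $\|\cdot\|^2$ cannot increase the norm of a minimizer. The minimizers of $h^{(t)}$ on $V_Q$ and on $\mathbb R^{Q+1}$ therefore lie inside this ball for small $\eta$, and (2) still holds. The proof of (13) applies with lower bound

$$R_t=M\Big[\min_{V_Q}h^{(t)}-\min h^{(t)}\Big],\qquad\lim_{t\to0}R_t\ge R .$$

**Modified responses.** For $\|s\|\ge e^{2/\eta}$, return the exact response $cs$. Otherwise let $q\le Q$ be the least index with $|\langle u_j,s\rangle|\le\zeta$ for all $j\ge q$. Respond exactly if there is none. If there is one, take $y,\xi$ from (14), put $\widehat h=h(\xi)+\frac12(\|s\|^2-\|\xi\|^2)$, and return

$$\widetilde y=\chi(s)y+(1-\chi(s))cs+\big(\widehat h-\tfrac c2\|s\|^2\big)\nabla\chi(s).$$

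This vector again depends only on $s,u_1,\dots,u_q$.

To check its error, let $o(1)$ refer to $\zeta\to0$ with $t,\eta$ fixed, uniformly in $p$, the frame, and $\|s\|\le e^{2/\eta}$. We have $\|\xi'-\xi\|\le\zeta\sqrt{Q+2}$. Uniform continuity on compact sets and (15) give

$$\Gamma_{h_m}(y,s)\le\delta/M+o(1),\qquad\widehat h=h_m(s)+o(1).$$

Consequently

$$\widetilde y-\nabla\widetilde h_m(s)=\chi(s)\big[y-\nabla h_m(s)\big]+o(1). \tag{17}$$

Strong convexity of $f_m$ gives $\|y-\nabla h_m(s)\|^2\le2\kappa\Gamma_{h_m}(y,s)$. Since $\widetilde h_m$ is $1$-strongly convex, the maximizer $d$ in (11) for $\Gamma_{\widetilde h_m}(\widetilde y,s)$ has norm less than $1+\sqrt{2\kappa\delta}$ when $\zeta$ is small.

On the ball of that radius around $s$, $\chi$ varies by $O(\eta)$. By (16) and $1-\chi\ge t$, the function $\widetilde h_m-\chi(s)h_m$ is convex there for small $\eta$. Its tangent inequality at $s$, together with (11) and (17), gives

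$$\Gamma_{\widetilde h_m}(\widetilde y,s)\le\chi(s)\Gamma_{h_m}(y,s)+o(1)\le(1-t)\delta/M+o(1).$$

For small $\zeta$, this response function is admissible at every price.

**Hiding the frame.** Draw the frame uniformly and fix the protocol's random tape. Consider a simulated run that, in round $i$, selects $q$ as though $\langle u_j,s_i\rangle=0$ for all $j\ge i$. Its query $s_i$ depends only on $u_1,\dots,u_{i-1}$. Given those vectors, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$\Pr\big(\|s_i\|\le e^{2/\eta},\ |\langle u_j,s_i\rangle|>\zeta\big)\le\frac{e^{4/\eta}}{\zeta^2(p-Q)}\qquad(j\ge i).$$

Outside these at most $Q(Q+2)$ events, induction shows that the actual runs in the world and its mirror both equal the simulated run. The mirror frame has the same distribution, and regret is nonnegative. Averaging over frames and tapes, some fixed frame has expected regret at least

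$$R_t\left(1-\frac{Q(Q+2)e^{4/\eta}}{\zeta^2(p-Q)}\right).$$

Letting $p\to\infty$ and then $t\to0$ proves Lemma B.1. □

## C THREE CHAINS

The first two chains share one form. Take $a,n\in\mathbb R_+^{Q+1}$ with $a_j\le n_j$ for $j\le Q$. Let $I$ be $[0,\infty)$ or $[0,1]$, and define

$$\mathcal K=\{\theta n+x:\theta\in I,\ x\in V_Q,\ x\ge0\},$$

$$\Phi(x)=\tfrac12\|x\|^2-\tfrac\rho2\operatorname{dist}(x,\mathcal K)^2,\qquad f(x)=\Phi(x+a).$$

The set $\mathcal K$ is closed and convex, and $\nabla\Phi(x)=\mu x+\rho\Pi_{\mathcal K}x$. The projection $\Pi_{\mathcal K}$ is monotone and nonexpansive, so $f$ is $\mu$-strongly convex and $1$-smooth. Unless indicated otherwise, sums below run up to $Q+1$.

**Lemma C.1 (Polyhedral chains).** *For $1\le q\le Q$, put*

$$\gamma_q=\sum_{j>q}n_j(a_j-n_j)-\frac{n_q^2}\mu,\qquad2\delta_q=\sum_{j>q}\big[a_j^2-\rho(a_j-n_j)^2\big]-\frac{\rho n_q^2}\mu .$$

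*Suppose every $\gamma_q=0$ if $I=[0,\infty)$, or every $\gamma_q\ge0$ if $I=[0,1]$. Then $f$ defines a chain with*

$$\delta=\max_q\delta_q,\qquad2\Delta=\sum_{j\le Q}a_j^2,\qquad2R=a_{Q+1}^2-\rho\operatorname{dist}(a,\mathcal K)^2 .$$

*Proof.* For $x\in V_Q$, the positive part $x_+$ lies in $\mathcal K\subset\mathbb R_+^{Q+1}$. Hence $\Pi_{\mathcal K}x=x_+$.

Put $\sigma=(a_1,\dots,a_Q,0)$. Then $\nabla\Phi(\sigma)=\sigma$, so $\nabla h(\sigma)=\sigma-a\perp V_Q$. Thus $\sigma$ minimizes $h$ on $V_Q$, with $h(\sigma)=-\frac12\|\sigma\|^2$. Since $\min h=-f(0)=-\Phi(a)$, (C2) follows.

For (C1), fix $s\in V_{q-1}$. Write $s=s_+-s_-$ and put $x=s_+-s_-/\mu\in V_{q-1}$. Then $\nabla\Phi(x)=s$. Define $r$ by

$$r_j=0\quad(j<q),\qquad r_q=-\rho n_q/\mu,\qquad r_j=a_j\quad(j>q).$$

The response $y=x+r-a$ lies in $V_q$. Since $\langle s,r\rangle=0$, its error is $\Phi(x+r)-\Phi(x)$.

We have $r_j\le n_j$ for $q\le j\le Q$, and $r_q-n_q=-n_q/\mu$. Every $k=\theta n+x'\in\mathcal K$ therefore satisfies

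$$\sum_{j\ge q}(r_j-n_j)(k_j-n_j)\le(\theta-1)\gamma_q\le0 .$$

Thus $\sum_{j\ge q}(r_j-k_j)^2\ge\sum_{j\ge q}(r_j-n_j)^2$. Using $k_j\ge0$ for $j<q$ gives

$$\operatorname{dist}(x+r,\mathcal K)^2\ge\|x_-\|^2+\sum_{j\ge q}(r_j-n_j)^2 .$$

Since $\operatorname{dist}(x,\mathcal K)=\|x_-\|$, twice the error is at most $\sum_{j\ge q}[r_j^2-\rho(r_j-n_j)^2]=2\delta_q$. □

### C.1 A public price: proof of Theorem 4.1

Take $I=[0,\infty)$, $k=\tau_1\tau_Q$, and

$$a_j=0,\quad n_j^2=\mu\rho^{Q-j}\quad(j\le Q),\qquad n_{Q+1}=\sqrt k,\quad a_{Q+1}=\frac{k+1}{\sqrt k}.$$

Then $\Delta=0$. For every $q\le Q$,

$$\frac{n_q^2}\mu+\sum_{q<j\le Q}n_j^2=1=n_{Q+1}(a_{Q+1}-n_{Q+1}).$$

Hence $\gamma_q=0$ and

$$2\delta_q=\frac{(k+1)^2}k-\frac\rho k-\rho=\frac{(k+1)(k+\tau_1^2)}k .$$

The set $\mathcal K$ contains the ray through $n$, and $\sum_{j\le Q}n_j^2=\tau_Q^2$. Therefore $\operatorname{dist}(a,\mathcal K)^2\le a_{Q+1}^2\tau_Q^2/(k+\tau_Q^2)$. Using $\mu\tau_Q^2=k^2$,

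$$\frac R\delta\ge\frac{(k+1)(k+k^2)}{(k+\tau_1^2)(k+\tau_Q^2)}=\left(\frac{1+\tau_1\tau_Q}{\tau_1+\tau_Q}\right)^2 .$$

Rescaling and Lemma B.1 give the lower bound in (4). Proposition 5.1 with $\vartheta=0$ gives the upper bound. The last equality in (4) follows from $(1-\tau_1^2)(1-\tau_Q^2)=\rho^{Q+1}$. □

### C.2 An uncertain price

**Lemma C.2.** *If $\kappa\ge2$ and $\delta\rho^Q\le\Delta\le\delta$, then $\mathfrak R_Q(\delta,\Delta)\ge\delta+\frac1{20}\sqrt{\delta\Delta}\,\rho^{Q/2}$.*

*Proof.* Fix an integer $0\le\ell\le Q$ and a number $W\ge W_0:=\rho^{-\ell}+\rho^{\ell-Q-1}$. Take $I=[0,1]$, $n_{Q+1}=\sqrt W$, $a_{Q+1}=2\sqrt W$, and

$$a_j^2=n_j^2=\mu\rho^{j-\ell-1}\quad(j\le\ell),\qquad a_j=0,\quad n_j^2=\mu\rho^{\ell-j-1}\quad(\ell<j\le Q).$$

The relevant geometric sums are

$$\sum_{q<j\le\ell}a_j^2=\rho^{q-\ell}-1\quad(q\le\ell),\qquad\sum_{q<j\le Q}n_j^2=\rho^{\ell-Q-1}-\rho^{\ell-q-1}\quad(q\ge\ell).$$

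Substitution gives, in both cases $q\le\ell$ and $q>\ell$,

$$\gamma_q\ge W-W_0\ge0,\qquad2\delta_q=(4-\rho)W-\rho^{\ell-Q}.$$

Since $n\in\mathcal K$, we have $2R\ge4W-\rho\|a-n\|^2=2\delta_q+1$. Also $\sum_{j\le Q}a_j^2\le\rho^{-\ell}$.

Now put $\varepsilon=\frac1{20}\sqrt{\delta\Delta}\,\rho^{Q/2}$. The hypotheses allow a choice of $\ell\in[0,Q/2]$ with

$$\rho^{-\ell}\le\sqrt{\Delta/\delta}\,\rho^{-Q/2}<\rho^{-\ell-1}.$$

Then $\varepsilon\rho^{-\ell}\le\Delta/20$ and $\varepsilon\rho^{\ell-Q-1}\le\delta/(20\rho^2)\le\delta/5$. Hence $W_0\le\delta/(4\varepsilon)$, and we may take $W=(\delta/\varepsilon+\rho^{\ell-Q})/(4-\rho)$. Multiplying the chain parameters by $2\varepsilon$ gives a $(\delta,\Delta,\delta+\varepsilon)$-chain. Apply Lemma B.1. □

### C.3 Exact responses

**Lemma C.3.** *If $\kappa\ge2$, then $\mathfrak R_Q(\delta,\Delta)\ge\Delta/\sinh^4(3Q/\sqrt\kappa)$.*

*Proof.* We adapt the classical tridiagonal quadratic. Let $\mathcal L$ be the Laplacian of the path on $Q+1$ vertices, and put $J=\mathrm{Id}+\frac{\kappa-1}4\mathcal L$. Its spectrum lies in $[1,\kappa]$. Define

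$$\sinh(\omega/2)=(\kappa-1)^{-1/2},\qquad\sigma_j=\sinh((Q+1-j)\omega),\qquad h(s)=\tfrac12s^\top Js-(J\sigma)_1s_1 .$$

Tridiagonality gives (C1) with zero error. The choice of $\omega$ makes $(J\sigma)_j=0$ for $2\le j\le Q$. Thus

$$\nabla h(\sigma)=-\tfrac{\kappa-1}4\sinh(\omega)\,e_{Q+1}=-\tfrac{\sqrt\kappa}2e_{Q+1},$$

and $\sigma$ minimizes $h$ on $V_Q$. The all-ones vector is fixed by $J$, so minimizing along it gives $h(\sigma)-\min h\ge\kappa/[8(Q+1)]$. Also $\|\sigma\|^2\le Q\sinh^2(Q\omega)$ and $\omega\le3/\sqrt\kappa$. With $u=3Q/\sqrt\kappa$,

$$\frac{h(\sigma)-\min h}{\|\sigma\|^2/2}\ge\frac\kappa{8Q^2\sinh^2u}\ge\frac1{\sinh^4u}.$$

Rescale and apply Lemma B.1. □

## D THE JOINT LAW

### D.1 An accelerated stage

The next lemma applies the intermediate gradient method of Devolder et al. (2013) to $H$ and tracks the primal average. We use the following fact, also used in Anonymous (2026, Eq. (18)). A nonnegative $K$-smooth function $\varphi$ on a Euclidean space satisfies $\|\nabla\varphi\|^2\le2K\varphi$, and therefore

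$$\varphi(x')\le\big(\sqrt{\varphi(x)}+\sqrt{K/2}\,\|x'-x\|\big)^2. \tag{18}$$

**Lemma D.1.** *Suppose a known $u_0\in\mathcal W$ satisfies $\frac12\|u_0-s^\star\|^2\le\Delta'$. For integers $1\le T\le N$, put $\gamma=16\kappa/(NT)$. Then $N$ rounds produce a slope $\bar s$ and a feasible $z$ with*

$$\tfrac12\|\bar s-s^\star\|^2\le2T\delta+\gamma\Delta',\qquad\mathrm{Reg}(z)\le(1+\gamma)(2T\delta+\gamma\Delta').$$

*Proof.* Set $a_k=\min(k,T)/(4\kappa)$, $S_k=\sum_{j\le k}a_j$, $c_k=S_{\min(k,T)}$, and $t_k=a_k/c_k$. Then

$$a_k\le c_k\le\min\{S_k,Ta_k\},\qquad2\kappa a_k^2\le c_k,\qquad S_N\ge2/\gamma .$$

Start with $\bar s_0=u_0$. In round $k$, query $s_k=t_ku_{k-1}+(1-t_k)\bar s_{k-1}$, receive $y_k$, and update

$$u_k=u_{k-1}-a_kw(y_k),\qquad\bar s_k=(S_{k-1}\bar s_{k-1}+a_ku_k)/S_k .$$

The affine function $\ell_k(u)=\langle u-s^\star,w(y_k)\rangle-G(y_k)$ lies below $H$ and is within $\delta$ of it at $s_k$. The function $H$ is convex and $\kappa$-smooth. Applying (18) to $H-\ell_k$ gives

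$$H(u)\le\ell_k(u)+2\delta+\kappa\|u-s_k\|^2 .$$

Put $\hat s_k=t_ku_k+(1-t_k)\bar s_{k-1}$. Then $S_k\bar s_k=(S_k-c_k)\bar s_{k-1}+c_k\hat s_k$ and $\hat s_k-s_k=t_k(u_k-u_{k-1})$. Convexity and the last bound at $\hat s_k$ yield

$$S_kH(\bar s_k)\le S_{k-1}H(\bar s_{k-1})+a_k\ell_k(u_k)+\tfrac12\|u_k-u_{k-1}\|^2+2Ta_k\delta .$$

The two middle terms on the right sum to the increment of $\min_u\{\frac12\|u-u_0\|^2+\sum_{j\le k}a_j\ell_j(u)\}$, whose minimizer is $u_k$. Put $\bar y=\sum_ka_ky_k/S_N$ and $\bar w=w(\bar y)$. Summing and evaluating this minimum gives

$$H(\bar s_N)+G(\bar y)\le2T\delta+\langle u_0-s^\star,\bar w\rangle-\frac{S_N}2\|\bar w\|^2\le2T\delta+\gamma\Delta'-\frac{\|\bar w\|^2}{2\gamma}.$$

This proves the first claim with $\bar s=\bar s_N$. For $z=P\bar y$, (18) and Cauchy–Schwarz give $G(z)\le(1+\gamma)[G(\bar y)+\|\bar w\|^2/(2\gamma)]$, proving the second. □

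### D.2 Proof of Theorem 4.2

All upper bounds below are deterministic, and all lower bounds allow randomization.

**Parts (b) and (c).** Since $\rho\ge1/2$, Theorem 4.1 and monotonicity in $\Delta$ give

$$\mathfrak R_Q(\delta,\Delta)-\delta\ge\frac{\delta\rho^Q}{8(1-\rho^Q)}. \tag{19}$$

For $\Delta\le\delta$, the excess is also at least $\frac1{20}\sqrt{\delta\Delta}\,\rho^{Q/2}$. This follows from Lemma C.2 if $\Delta\ge\delta\rho^Q$, and from (19) otherwise. The two bounds give the left side of (6).

For $Q\ge\kappa$ we have $(1-\rho^Q)^{-1}<1.6$. The numerator of (9) is at most $\delta+2\sqrt{\delta D}+4D$. Hence, for every $\Delta$,

$$\mathfrak D_Q(\delta,\Delta)-\delta\le1.6\,\delta\rho^Q+4.1\sqrt{\delta\Delta}\,\rho^{Q/2}+10.3\,\Delta\rho^Q. \tag{20}$$

This gives the right side of (6). Part (c) follows from (20) and the lower bound in (6) at $\min\{\Delta,\delta\}$.

**Lower bound in (a).** Put $E=\delta+\varepsilon$ and suppose $\mathfrak R_Q\le E$. By (19), $\rho^{-Q}\ge1+\delta/(8\varepsilon)$. Since $-\log\rho\le2/\kappa$,

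$$Q\ge\frac\kappa{16}\log(1+\delta/\varepsilon).$$

Lemma C.3 and $\operatorname{arsinh}x\ge\log(1+x)$ give

$$Q\ge\frac{\sqrt\kappa}3\log\big[1+(\Delta/E)^{1/4}\big].$$

Together with $Q\ge1$, these prove the lower bound.

**Upper bound in (a).** Maintain a slope whose half squared distance to $s^\star$ is at most $\Delta'$, starting with $\Delta'=\Delta$. While $\Delta'\ge8E$, apply Lemma D.1 with

$$T=\min\{\lceil\sqrt\kappa\rceil,\lfloor\Delta'/(8\delta)\rfloor\},\qquad N=\lceil64\kappa/T\rceil\ge T .$$

Each stage halves $\Delta'$ in $O(\sqrt\kappa+\kappa\delta/\Delta')$ rounds. The total cost is

$$O\Big(\sqrt\kappa\log\big[1+(\Delta/E)^{1/4}\big]+\kappa\delta/E\Big).$$

This is within (5), because $\delta/E\le\log(1+\delta/\varepsilon)$. Afterwards $\Delta'\le\min\{\Delta,8E\}$.

If $E<8\delta$, run Proposition 5.1 from the current slope. By (20), its excess is $O(\delta\rho^{Q/2})$ for $Q\ge\kappa$. Since $\varepsilon<7\delta$, a further $O(\kappa\log(1+\delta/\varepsilon))$ rounds suffice.

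If $E\ge8\delta$, apply Lemma D.1 once more, with

$$N=\Big\lceil K\big(\sqrt\kappa(\Delta'/E)^{1/4}+\kappa\delta/E\big)\Big\rceil,\qquad T=\min\{N,\lfloor E/(8\delta)\rfloor\},$$

where $K\ge1$ is a universal constant. Then $\gamma\le\max\{16\kappa/N^2,\ 256\kappa\delta/(NE)\}$. Using $\Delta'\le8E$, we get $\gamma\sqrt{\Delta'}=O(\sqrt E/K)$ and

$$\mathrm{Reg}(z)\le2T\delta+\frac{32\kappa\delta}N+(\gamma+\gamma^2)\Delta'\le\frac E4+O(E/K).$$

For large $K$ this is at most $E$. Finally, $\Delta'\le\min\{\Delta,8E\}$ implies $(\Delta'/E)^{1/4}=O(\log[1+(\Delta/E)^{1/4}])$, so $N$ is also within (5). □
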